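\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Sharp Burn-In and Minimax Error for Off-Policy Evaluation\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much data off-policy evaluation needs before its dimension-free root-$N$ rate takes effect, and how large the error is before that point. The setting is that of Duan and Wang (2020): a time-homogeneous MDP with horizon $H$, a Bellman-complete linear class of dimension $d$, and $N$ transitions logged in episodes. Let $L\ge d$ bound the leverage of the features, and let $\Gamma-1$ bound the restricted $\chi^2$-divergences of the target marginals from the data. Under mild restrictions on these parameters, the minimax error is of order
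$\min\{H,\ H^2\sqrt{\Gamma/N}\,\exp(\Theta(LH^2/N))\}$.
It is attained by a staggered version of fitted Q-iteration. Our finite-sample bound keeps the instance-dependent leading term of earlier work and contains no condition numbers. It lowers the sample size requirement from $LH^3$ to $LH^2$ and the remainder from $LH^{3.5}/N$ to $\sqrt{L}H^3/N$. For $L\asymp d$ and bounded $\Gamma$, the root-$N$ rate starts at $N\asymp dH^2$, with no logarithmic gap, whereas ordinary fitted Q-iteration can need $d^2H^2$ samples. For discounted problems we find a different transition, which is delayed by at least a logarithmic factor.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value $v^\pi$ of a policy $\pi$, given only data logged under another policy. When the Q-functions lie in a Bellman-complete linear class of dimension $d$, the large-sample answer is due to \citet{DW}. Fitted Q-iteration (FQI) has error of order $H^2\sqrt{\Gamma/N}$, where $\Gamma$ measures the distribution shift visible to the class, and this order is optimal as $N\to\infty$.

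That rate does not involve $d$, but the theorem behind it does. It assumes $N\gtrsim dH^3$ and has a remainder of order $dH^{3.5}/N$, both multiplied by condition numbers. Even when these are bounded, the remainder dominates until $N\gtrsim d^2H^3$. The accompanying lower bound is for sufficiently large $N$. This leaves open the difficulty of OPE when $d$ and $H$ are large relative to the sample.

We answer this question. Let $L$ bound the leverage $\phi^\top\Sigma^{-1}\phi$ of the features; $L\asymp d$ for well-spread data. The minimax error is of order
\begin{equation}\label{eq:headline}
\min\Big\{H,\ \ H^2\sqrt{\frac{\Gamma}{N}}\,\exp\Big(\Theta\Big(\frac{LH^2}{N}\Big)\Big)\Big\}.
\end{equation}
Corollary~\ref{cor:minimax} gives the precise statement and range of parameters. So an exponential dependence on the horizon survives Bellman completeness and good coverage. It affects every estimator, and it disappears at $N\asymp LH^2$.

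The technical results are the following.
\begin{itemize}
\item A polynomial-time estimator, staggered FQI, which shifts the episodes randomly in time and fits each Bellman step on one time slice. It needs neither the behavior policy nor the feature covariance.
\item A finite-sample bound (Theorem~\ref{thm:upper}) that improves the sample size requirement and the remainder in Theorem~2 of \citet{DW} and removes its condition numbers. The leading term is never larger than theirs.
\item A lower bound (Theorem~\ref{thm:lower}) containing the exponential factor in \eqref{eq:headline}.
\item A proof that ordinary FQI can have a bias of order $dH^3/N$ (Proposition~\ref{prop:fqi}), so that a better analysis of that method could not give \eqref{eq:headline}.
\item Bounds with matching exponents for the burn-in phase of discounted problems (Theorem~\ref{thm:disc}).
\end{itemize}

\subsection{Related Literature}

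The closest work is \citet{DW}, whose model and error identity we use. For the same estimator, \citet{Hao} identified the asymptotic variance $\sigma^2$ that appears below, and \citet{Zhang} proved finite-sample bounds with this leading term for differentiable classes. We therefore claim no novelty for the leading term.

For time-inhomogeneous MDPs, \citet{Min} reduced the leading term by variance weighting. \citet{WQW} sharpened its dependence on the horizon; with $K$ episodes, their remainder is of order $dH^3/K$ up to logarithms. \citet{LJ} obtained a dimension-free, data-dependent bound from the fact that the implicit weights of FQI are adapted to time in that setting. Their a priori bound has a dimension-dependent remainder. Adaptedness is lost when a time-homogeneous MDP is fitted on pooled data, and staggering is our way of restoring it. For discounted problems, \citet{Perdomo} related completeness to stability of the feature dynamics. \citet{Amortila} obtained a dimension-free leading term under realizability alone, with a burn-in that may depend on $d$ and on a smallest singular value. To our knowledge, none of these works determines the optimal burn-in or the minimax error below it.

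Removing the bias of a nonlinear plug-in estimator by multiplying independent estimates is an established idea \citep{NR,KL}, as is averaging over sample splits \citep{DML}. Our lower bound uses the method of two fuzzy hypotheses \citep{LNS,Tsy}. Perturbing a heavy-tailed density at a high frequency is familiar from deconvolution \citep{Fan}.

\section{Problem and Model}

At a state-action pair $x=(s,a)$, the MDP produces a reward $r'\in[0,1]$ and a next state $s'$, whose joint law depends only on $x$. Write $r(x)=\E[r'\mid x]$. Given a target policy $\pi$, an initial distribution $\xi_0$ and a horizon $H\ge1$, the goal is to estimate
\[
v^\pi=\E^\pi\Big[\sum_{h=0}^H r(x_h)\,\Big|\,s_0\sim\xi_0\Big].
\]
Let $Q_h$ and $V_h$ be the Q-function and value function of $\pi$ at step $h$, with $Q_{H+1}=V_{H+1}=0$. A known feature map $\phi$ with values in $\R^d$ spans the class $\cQ=\{\phi^\top w:w\in\R^d\}$. Put $\phi^\pi(s)=\E_{a\sim\pi(\cdot|s)}\phi(s,a)$.

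\begin{assumption}[Bellman completeness]\label{as:complete}
We have $r\in\cQ$, and there is a matrix $M$ with $\E[\phi^\pi(s')\mid x]=M^\top\phi(x)$ for all $x$.
\end{assumption}

It follows that $Q_h=\phi^\top w_h$ for some vectors $w_h$, and that $\nu_h:=\E^\pi[\phi(x_h)\mid s_0\sim\xi_0]=(M^\top)^h\nu_0$.

\begin{assumption}[Episodic data]\label{as:data}
The data are $K$ i.i.d.\ episodes of $T\le H$ consecutive transitions $(x_{k,t},r'_{k,t},s'_{k,t})$, $0\le t<T$. The behavior policy is unknown and may depend on the history of the current episode. We write $N=KT$.
\end{assumption}

The choice $T=H$ is the setting of \citet{DW}, and $T=1$ gives i.i.d.\ transitions. Let $\bar\mu$ be the average of the laws of $x_{1,0},\dots,x_{1,T-1}$, and assume that $\Sigma=\E_{\bar\mu}[\phi\phi^\top]$ is invertible. Our two parameters are any numbers $L$ and $\Gamma$ with
\begin{equation}\label{eq:params}
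\sup_x\phi(x)^\top\Sigma^{-1}\phi(x)\le L,\qquad \max_{0\le h\le H}\nu_h^\top\Sigma^{-1}\nu_h\le\Gamma .
\end{equation}
Here $L$ is the quantity $C_1d$ of \citet{DW}. In their notation, $\nu_h^\top\Sigma^{-1}\nu_h=1+\chi^2_{\cQ}(\mu_h^\pi,\bar\mu)$, where $\mu_h^\pi$ is the law of $x_h$ under $\pi$. Always $L\ge d$, and one may take $\Gamma\le L$.

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\E|X|^p)^{1/p}$. Transitions are indexed by $i=(k,t)$, and $\phi_i=\phi(x_i)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

\section{Staggered Regression for Off-Policy Evaluation}

\subsection{Staggered fitted Q-iteration}

The estimator has one parameter, the number $m$ of repetitions.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1: Staggered FQI.} Run steps 1--3 $m$ times on the same data, with independent delays, and let $\wh v$ be the average of the $m$ results.
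\begin{enumerate}
\item Draw delays $u_1,\dots,u_K$ independently and uniformly from $\{-(T-1),\dots,H\}$. Form the slices
\[
I_h=\{(k,t):\ 0\le t<T,\ t+u_k=h\},\qquad h=0,\dots,H.
\]
\item Set $\wh w_{H+1}=0$. For $h=H,\dots,0$, put $\wh\Sigma_h=\sum_{i\in I_h}\phi_i\phi_i^\top$ and
\[
\wh w_h=\wh\Sigma_h^{-1}\sum_{i\in I_h}\phi_i\big(r_i'+\phi^\pi(s_i')^\top\wh w_{h+1}\big),
\]
using the pseudo-inverse if $\wh\Sigma_h$ is singular.
\item Return $\wh v_u=\nu_0^\top\wh w_0$.
\end{enumerate}
\end{minipage}}
\medskip

One repetition costs $O(Nd^2+Hd^3)$ operations. Each transition falls in each slice with probability exactly $1/(T+H)$. Hence
\begin{equation}\label{eq:n}
\E\wh\Sigma_h=n\Sigma,\qquad n:=\frac{N}{T+H}\ge\frac{N}{2H}.
\end{equation}
This holds even if no single time step of the data has an invertible covariance. In addition, a slice contains at most one transition from each episode, and the slices respect the time order within every episode.

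\subsection{An equivalent model-based form}

Let $\wh M_h=\wh\Sigma_h^{-1}\sum_{i\in I_h}\phi_i\phi^\pi(s_i')^\top$, $\wh\nu_0=\nu_0$ and $\wh\nu_{h+1}=\wh M_h^\top\wh\nu_h$. Define the noise variables
\[
\epsilon_{i,h}=r_i'+V_{h+1}(s_i')-Q_h(x_i),\qquad \zeta_i=\phi^\pi(s_i')-M^\top\phi_i .
\]
Both have mean zero given the history up to $x_i$, and $|\epsilon_{i,h}|\le H+1$. If all $\wh\Sigma_h$ are invertible, then
$\wh w_h-w_h=\wh\Sigma_h^{-1}\sum_{i\in I_h}\phi_i\epsilon_{i,h}+\wh M_h(\wh w_{h+1}-w_{h+1})$. Unrolling this as in \citet{DW}, and substituting $\phi^\pi(s_i')=M^\top\phi_i+\zeta_i$ in $\wh M_h$, gives
\begin{equation}\label{eq:identity}
\wh v_u-v^\pi=\sum_{h=0}^H\sum_{i\in I_h}(\wh\nu_h^\top\wh\Sigma_h^{-1}\phi_i)\,\epsilon_{i,h},
\qquad
\wh\nu_{h+1}=M^\top\wh\nu_h+\sum_{i\in I_h}(\wh\nu_h^\top\wh\Sigma_h^{-1}\phi_i)\,\zeta_i .
\end{equation}

\subsection{Relation to ordinary FQI}

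Ordinary FQI runs step 2 once, with every $I_h$ equal to the whole sample. It thus raises one estimate of $M$ to high powers. The resulting bias does not average out across coordinates.

\begin{proposition}[Bias of ordinary FQI]\label{prop:fqi}
For all $d,H\ge2$ there is an instance satisfying Assumptions~\ref{as:complete} and~\ref{as:data}, with $L=8d$ and $\Gamma=10$, that has the following property. If $N\ge Cd(H^2+\ln d)$, then with probability at least $0.9$, unregularized FQI satisfies
\[
\wh v_{\sf FQI}-v^\pi\ \ge\ \frac{dH^3}{16N}-\frac{CH^2}{\sqrt N}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:fqi}. In this range of $N$, FQI attains the rate $H^2/\sqrt N$ only when $N\gtrsim d^2H^2$.

\section{Finite-Sample Error Bound}

Define the instance-dependent variance
\[
\sigma^2=\E_{x\sim\bar\mu}\,\mathrm{Var}\Big[\sum_{h=0}^H\big(\nu_h^\top\Sigma^{-1}\phi(x)\big)\big(r'+V_{h+1}(s')\big)\,\Big|\,x\Big].
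\]
Since $r'+V_{h+1}(s')\in[0,H-h+1]$, Minkowski's inequality gives
\begin{equation}\label{eq:sigma}
\sigma\le\frac12\sum_{h=0}^H(H-h+1)\sqrt{\nu_h^\top\Sigma^{-1}\nu_h}\le\frac32H^2\sqrt\Gamma .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\delta\in(0,1)$ and $\ell=\ln(8/\delta)$. Suppose that Assumptions~\ref{as:complete} and~\ref{as:data} hold, $m\ge N/(LH^2)$, and $N\ge16LH\ln(4mdH/\delta)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:ub1}
|\wh v-v^\pi|\le\sigma\sqrt{\frac{2\ell}{N}}+CH^2\sqrt{\frac{\Gamma\ell}{N}}\,\Big(\exp\Big(\frac{C\ell LH^2}{N}\Big)-1\Big)^{1/2}.
\end{equation}
In particular, if also $N\ge\ell LH^2$, then on the same event
\begin{equation}\label{eq:ub2}
|\wh v-v^\pi|\le\sigma\sqrt{\frac{2\ell}{N}}+\frac{C\ell\sqrt{\Gamma L}\,H^3}{N}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With $m=\lceil N/(LH^2)\rceil$, the hypotheses of \eqref{eq:ub1} hold once $N\ge CLH\ln(2dH/\delta)$. The choice $m=N$ requires no knowledge of $L$, and works once $N\ge CLH\ln(2LH/\delta)$.

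\paragraph{Comparison with Duan and Wang.}
Their Theorem~2 involves two numbers $\kappa_1,\kappa_2\ge1$, which compare $\Sigma$ with covariances of $\phi^\pi$. It assumes $N\ge20\kappa_1(2+\kappa_2)^2LH^3\ln(12dH/\delta)$ and bounds the error of FQI by
\[
\sum_{h=0}^H(H-h+1)\sqrt{\nu_h^\top\Sigma^{-1}\nu_h}\sqrt{\frac{\ln(12/\delta)}{2N}}
+15\kappa_1(3+\kappa_2)\sqrt{\nu_0^\top\Sigma^{-1}\nu_0}\ \frac{LH^{3.5}\ln(12dH/\delta)}{N}.
\]
Their assumption implies the hypotheses of \eqref{eq:ub2} for $m=\lceil N/(LH^2)\rceil$. By \eqref{eq:sigma}, our leading term is at most theirs. Their proof shows that one can take $\Gamma=\kappa_1\nu_0^\top\Sigma^{-1}\nu_0$, so our remainder is smaller by a factor of at least $c\,\kappa_2\sqrt{\kappa_1LH}$. The number $\kappa_1$ is infinite when the features are degenerate under the invariant law of $\pi$, for example when $d\ge2$ and $\pi$ ends in a single absorbing state. Theorem~\ref{thm:upper} is unaffected by this.

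If $\phi(x)^\top\Sigma^{-1}\phi(x')\ge0$ for all $x,x'$, applying Minkowski's inequality conditionally on $x$ gives $\sigma\le\frac12|\Sigma^{-1/2}\sum_h(H-h+1)\nu_h|$. So we also recover their refined leading term for that case.

\subsection{Proof Outline}

Normalize $\Sigma=I$. In \eqref{eq:identity}, the weights of slice $h$ are determined before its outcomes are revealed, so both sums are martingales.

\paragraph{First-order term.} Replacing $\wh\nu_h^\top\wh\Sigma_h^{-1}$ by $\nu_h^\top/n$ gives a linear statistic. Its mean over the delays is $N^{-1}\sum_i\sum_h(\nu_h^\top\phi_i)\epsilon_{i,h}$, which has variance $\sigma^2/N$. Averaging over repetitions thus recovers the variance of the pooled estimator.

\paragraph{High-order term.} By completeness, $(M^\top)^j\phi(x)$ is an average of feature vectors, so its norm is at most $\sqrt L$ for every $j$. This replaces the contraction argument of \citet{DW} and needs no invariant distribution. Each slice then inflates our bound on $\E|\wh\nu_h|^2$ by a factor $1+O(L/n)$. Over $H$ slices the inflation is $\exp(O(LH^2/N))$.

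\section{Minimax Lower Bound}\label{sec:lower}

Fix $H$ and $T$. Consider all instances of dimension at most $d$ that satisfy Assumptions~\ref{as:complete} and~\ref{as:data} and the bounds \eqref{eq:params}. Estimators may be randomized, and they know $\phi$, $\pi$ and $\xi_0$. The minimax error is
\[
\fR_N=\inf\big\{\rho:\ \text{some estimator has }\PP(|\wh v-v^\pi|>\rho)\le\tfrac16\text{ on every such instance}\big\}.
\]
We work in the range
\begin{equation}\label{eq:range}
d\le L,\qquad \max\{132,\ 7L/d\}\le\Gamma\le L .
\end{equation}
When $L=O(d)$, this covers every meaningful $\Gamma$ above a constant.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Under \eqref{eq:range}, for all $N\ge LH$,
\[
\fR_N\ge c\min\Big\{H,\ H^2\sqrt{\frac\Gamma N}\exp\Big(\frac{LH^2}{1056\,N}\Big)\Big\}.
\]
This remains true if $\mathbf 1\in\cQ$ and the rewards, the behavior policy and $\Sigma$ are known.
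\end{theorem}

\begin{corollary}[Minimax error]\label{cor:minimax}
Assume \eqref{eq:range}. If $N\ge CLH\ln(2dH)$, then
\[
c\min\Big\{H,\ H^2\sqrt{\frac\Gamma N}\,e^{cLH^2/N}\Big\}\le\fR_N\le C\min\Big\{H,\ H^2\sqrt{\frac\Gamma N}\,e^{CLH^2/N}\Big\}.
\]
If $H\ge C\ln^2L$, these bounds hold for every $N$.
\end{corollary}

Both results are proved in Appendix~\ref{app:lower}.

\paragraph{An example.} Take $L=d$ large, $\Gamma=132$ and $H\ge C\ln^2d$.
\begin{itemize}
\item If $N\le c\,dH^2/\ln d$, then $\fR_N\asymp H$. Up to a constant, nothing improves on ignoring the data.
\item If $N\ge C\,dH^2/\ln d$, then already $\fR_N\le CHd^{-1/4}$.
\item If $N\ge dH^2$, then $\fR_N\asymp H^2/\sqrt N$. The ratio of $\fR_N$ to $H^2/\sqrt N$ diverges whenever $N/H^2\to\infty$ and $N/(dH^2)\to0$.
\end{itemize}

\subsection{Proof Outline}

The state space contains $D\approx L/\Gamma$ circles. On circle $j$, the target policy rotates the state by an unknown angle $\theta_j$ per step, and the reward is a sinusoid of the position. The value is thus an average of trigonometric polynomials of degree $H$ in the $\theta_j$. The data give about $N/L$ noisy measurements of each angle.

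We draw the angles independently from one of two priors whose Fourier transforms agree at frequencies below $H/2$. If the priors differ by a relative amount $\varepsilon$, the values differ by about $\varepsilon H$. The likelihood is analytic in the angle, and a contour shift shows that it damps such frequencies by $\exp(-cLH^2/N)$. The priors therefore remain indistinguishable for $\varepsilon$ as large as $D^{-1/2}\exp(cLH^2/N)$.

\section{Extension to Infinite-Horizon Discounted MDP}

Let $\gamma\in[1/2,1)$ and $v^\pi=\E^\pi\sum_{h\ge0}\gamma^hr(x_h)$. In this section $H=1/(1-\gamma)$, the episodes have length $T\le H$, and the bound $\Gamma$ in \eqref{eq:params} applies to all $h\ge0$. Let $\fR_N^\gamma$ be the corresponding minimax error.

\begin{theorem}[Burn-in phase for discounted MDP]\label{thm:disc}
Assume \eqref{eq:range} and $\Lambda:=\ln(L/\Gamma)\ge32$. If $CL\ln^3L\le N\le cLH^2\Lambda$, then
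\[
cH\exp\Big(-C\sqrt{\frac{N\Lambda}{LH^2}}\Big)\le\fR_N^\gamma\le CH\exp\Big(-c\sqrt{\frac{N\Lambda}{LH^2}}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:disc}.

\paragraph{Remark.} Take $L=d$ large, $\Gamma=132$ and $H\ge C\ln d$. At $N\approx c\,dH^2\ln d$ with $c$ small, the minimax error is still at least of order $Hd^{-1/4}$, whereas $H^2/\sqrt N=O(Hd^{-1/2})$. So the root-$N$ rate in Theorem~5 of \citet{DW} cannot set in before $N\asymp d\ln d/(1-\gamma)^2$. This is later, by a factor $\ln d$, than substituting $H=1/(1-\gamma)$ in the finite-horizon answer would suggest.

\section{Summary}

Under linear Bellman completeness, the root-$N$ rate of finite-horizon OPE is multiplied by $\exp(\Theta(LH^2/N))$ until it reaches the trivial error $H$. Staggered FQI attains this rate, and ordinary FQI does not. The minimax statements are at constant confidence, and the constants in the upper and lower exponents differ. The hard instances are Bellman complete for the target policy, but they are neither tabular nor linear MDPs, and those subclasses may be easier. We have not determined the minimax error for $\Gamma\ll L/d$, or the exact onset of the root-$N$ rate under discounting.

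\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bf Appendices\end{center}

\section{Proof of Proposition~\ref{prop:fqi}}\label{app:fqi}

Let $D=d-1$, let $e_1,\dots,e_D$ be the standard basis of $\R^D$, and let $e_0=0$. The states are $0,\dots,D$ and the actions are $\star,0,\dots,D$.
\begin{itemize}
\item Action $\star$ has feature $\phi(s,\star)=(1,e_s)$ and leaves the state unchanged.
\item An action $a\ne\star$ has feature $\phi(s,a)=(1,e_a/2)$ and leads to state $a$ or state $0$ according to a fair coin.
\end{itemize}
Let $\psi_1,\dots,\psi_D$ be the last $D$ coordinates of $\phi$. The reward is deterministic and equals $\sum_j\psi_j$. The target policy always plays $\star$ and starts uniformly on $\{1,\dots,D\}$. Thus $M=I$ and $v^\pi=H+1$. The behavior policy draws i.i.d.\ actions, choosing $0$ with probability $1/2$ and each $j\ge1$ with probability $1/(2D)$.

If $f\in\cQ$ takes the value $f_a$ at action $a$, then $\E_{\bar\mu}f^2=f_0^2/2+\sum_{j\ge1}f_j^2/(2D)$ and $f(j,\star)=2f_j-f_0$. By Cauchy--Schwarz, the largest leverage is $8D+2\le8d$, and $\nu_h^\top\Sigma^{-1}\nu_h=10$.

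Let $N_a$ count the occurrences of action $a$. By Chernoff's bound, with probability at least $0.95$ we have $N_0\ge1$ and $H^2\le N/(4D)\le N_j\le N/D$ for all $j\ge1$. Condition on an action sequence with this property. There are $d$ linearly independent design points, so least squares interpolates the mean response at each of them. Hence the reward is fitted exactly. The fitted transition operator maps $\psi_j$ to $(1+\eta_j)\psi_j$, where $(1+\eta_j)/2$ is the fraction of plays of $j$ that led to state $j$. The $\eta_j$ are independent, and $\eta_j$ is a mean of $N_j$ Rademacher variables. Therefore
\[
\wh v_{\sf FQI}-v^\pi=\frac1D\sum_{j=1}^DF(\eta_j),\qquad F(\eta)=\sum_{h=0}^H\big((1+\eta)^h-1\big).
\]
All moments of $\eta_j$ are nonnegative, so
\[
\E F(\eta_j)\ge\sum_{h=0}^H\binom h2\frac1{N_j}=\frac{H^3-H}{6N_j}\ge\frac{dH^3}{16N}.
\]
Also $|F(\eta)|\le H^2|\eta|e^{H|\eta|}$, $\E\eta_j^4\le3/N_j^2$ and $\E e^{4H|\eta_j|}\le2e^{8H^2/N_j}\le2e^8$. Cauchy--Schwarz gives $\E F(\eta_j)^2\le CH^4/N_j$. The conditional variance of $\wh v_{\sf FQI}$ is thus at most $CH^4/N$, and Chebyshev's inequality finishes the proof. \qed

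\section{Proof of Finite-Sample Upper Bound}\label{app:upper}

\subsection{Preliminaries}

When all $\wh\Sigma_h$ are invertible, the estimator is unchanged by an invertible linear map of the features. We therefore take $\Sigma=I$, so that $|\phi(x)|^2\le L$ and $|\nu_h|^2\le\Gamma$. By \eqref{eq:n} and the hypothesis of the theorem,
\begin{equation}\label{eq:nlarge}
n\ge8L\ln(4mdH/\delta)\ge L\ell .
\end{equation}
We use Bernstein's inequality and the following three published results.
\begin{itemize}
\item \emph{Matrix Chernoff} \citep{Tropp}. A sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, whose mean is $nI$, has smallest eigenvalue below $n/2$ with probability at most $de^{-n/(8L)}$.
\item \emph{Freedman's inequality} \citep{Freedman}. Let $S$ be a real martingale with increments bounded by $b$ and predictable quadratic variation $W$. For fixed $w,\ell>0$, we have $\PP(|S|>\sqrt{2w\ell}+2b\ell/3,\ W\le w)\le2e^{-\ell}$.
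\item \emph{Vector moment bound} \citep{Pin}. For independent centered Euclidean vectors with $|X_k|\le b$, and $p\ge2$, we have $\|\sum_kX_k\|_p\le C\big((p\sum_k\E|X_k|^2)^{1/2}+pb\big)$.
\end{itemize}
The next lemma is a vector form of an inequality of \citet{Hit}. For completeness we prove it, using the hyperbolic cosine argument of \citet{Pin} and the good-$\lambda$ method of \citet{Burk}.

\begin{lemma}\label{lem:moment}
Let $X_1,\dots,X_J$ be Euclidean martingale differences with $|X_j|\le b_j$, where the $b_j$ are bounded and predictable. For $p\ge2$,
\[
\Big\|\sum_jX_j\Big\|_p^2\le81\,p\,\Big\|\sum_jb_j^2\Big\|_{p/2}.
\]
\end{lemma}

\begin{proof}
Put $S_j=\sum_{i\le j}X_i$, $S^*=\max_j|S_j|$ and $A_j=\sum_{i\le j}b_i^2$. The function $t\mapsto\cosh(\lambda\sqrt t)$ is convex and increasing. We have
\[
|S_j|^2\le|S_{j-1}|^2+b_j^2+2\langle S_{j-1},X_j\rangle,
\]
and the inner product is conditionally centered and bounded by $|S_{j-1}|b_j$. Hence
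\[
\E[\cosh(\lambda|S_j|)\mid\cF_{j-1}]\le\tfrac12\sum_{\pm}\cosh\big(\lambda(|S_{j-1}|\pm b_j)\big)=\cosh(\lambda|S_{j-1}|)\cosh(\lambda b_j).
\]
So $\cosh(\lambda|S_j|)e^{-\lambda^2A_j/2}$ is a supermartingale. If $A_J\le a$ surely, the maximal inequality with $\lambda=t/a$ gives $\PP(S^*>t)\le2e^{-t^2/(2a)}$.

In general, fix $t>0$ and let $\tau$ be the first $j$ with $|S_j|>t$. On the event $\{S^*>3t,\ 4pA_J\le t^2\}$ we have $|S_\tau|\le2t$. So on this event the martingale with increments $X_j\mathbf 1\{j>\tau,\ 4pA_j\le t^2\}$ exceeds $t$ in norm. Applying the previous bound to it, conditionally on $\cF_\tau$, yields
\[
\PP(S^*>3t)\le2e^{-2p}\,\PP(S^*>t)+\PP(4pA_J>t^2).
\]
Multiply by $pt^{p-1}$ and integrate. Since $2e^{-2p}\le3^{-p}/2$, we get $\E(S^*)^p\le2\cdot3^p\,\E(4pA_J)^{p/2}$, which implies the claim.
\end{proof}

\begin{lemma}[Propagation of noise]\label{lem:prop}
For all $j\ge0$ and all $i$, we have $|(M^\top)^j\zeta_i|\le2\sqrt L$.
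\end{lemma}

\begin{proof}
By Assumption~\ref{as:complete}, $(M^\top)^j\phi(x)=\E^\pi[\phi(x_j)\mid x_0=x]$, which has norm at most $\sqrt L$. Averaging over actions gives the same bound for $(M^\top)^j\phi^\pi(s)$. The vector $(M^\top)^j\zeta_i$ is a difference of two such vectors.
\end{proof}

\subsection{Error Decomposition}

Fix one repetition. Let $G_h=\wh\Sigma_h^{-1}$ if $\wh\Sigma_h\succeq(n/2)I$, and let $G_h=0$ otherwise. In either case,
\begin{equation}\label{eq:weights}
\sum_{i\in I_h}(y^\top G_h\phi_i)^2=y^\top G_hy\le\frac{2|y|^2}{n}\qquad\text{for all }y\in\R^d .
\end{equation}
Define $\wt\nu_0=\nu_0$ and
\[
\wt\nu_{h+1}=M^\top\wt\nu_h+\sum_{i\in I_h}(\wt\nu_h^\top G_h\phi_i)\zeta_i,\qquad y_h=\wt\nu_h-\frac1n\wh\Sigma_h\nu_h,
\]
\[
E_1=\frac1n\sum_{h=0}^H\sum_{i\in I_h}(\nu_h^\top\phi_i)\epsilon_{i,h},\qquad
E_2=\sum_{h=0}^H\sum_{i\in I_h}(y_h^\top G_h\phi_i)\epsilon_{i,h}.
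\]
If $\wh\Sigma_h\succeq(n/2)I$ for all $h$, then \eqref{eq:identity} gives $\wt\nu_h=\wh\nu_h$ and
\begin{equation}\label{eq:decomp}
\wh v_u-v^\pi=E_1+E_2 .
\end{equation}
Let $\bar E_1$ and $\bar E_2$ be the averages of $E_1$ and $E_2$ over the $m$ repetitions.

\subsection{First-Order Term}

\begin{lemma}\label{lem:E1}
With probability at least $1-3e^{-\ell}$, we have $|\bar E_1|\le\sigma\sqrt{2\ell/N}+C\ell\sqrt{\Gamma L}H^3/N$.
\end{lemma}

\begin{proof}
Let $g_{i,h}=(\nu_h^\top\phi_i)\epsilon_{i,h}$ for $0\le h\le H$, and let $g_{i,h}=0$ otherwise. Write $u_k^{(j)}$ for the delay of episode $k$ in repetition $j$. Then
\[
\bar E_1=\sum_ie_i,\qquad e_i=\frac1m\sum_{j=1}^m\frac1n\,g_{i,\,t+u_k^{(j)}}\quad\text{for }i=(k,t).
\]
Reveal all delays first, and then the data, episode by episode in time order, showing $x_i$ just before its outcome. The $e_i$ are martingale differences, with
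\[
|e_i|\le b:=\sqrt{\Gamma L}(H+1)/n\le4\sqrt{\Gamma L}H^2/N.
\]

Given the data, the $m$ terms averaged in $e_i$ are i.i.d. Their mean is $N^{-1}\sum_hg_{i,h}$ and their second moment is $(nN)^{-1}\sum_hg_{i,h}^2$. We have $\sum_i\E(\sum_hg_{i,h})^2=N\sigma^2$ and $\sum_i\E g_{i,h}^2\le N\Gamma(H+1)^2$. So the predictable quadratic variation $W$ satisfies
\[
\E W=\sum_i\E e_i^2\le\frac{\sigma^2}N+\frac{\Gamma(H+1)^3}{mn}\le\frac{\sigma^2}{N}+\frac{16\,\Gamma LH^6}{N^2},
\]
where we used $m\ge N/(LH^2)$.

The contribution of episode $k$ to $W$ depends only on that episode and its delays, and it lies in $[0,Tb^2]$. These contributions are independent. By Bernstein's inequality, $W\le w:=(\sqrt{\E W}+b\sqrt{T\ell})^2$ with probability at least $1-e^{-\ell}$. Freedman's inequality with this $w$, together with $T\le H$, completes the proof.
\end{proof}

\subsection{High-Order Term}

\begin{lemma}\label{lem:E2}
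Let $2\le p\le n/L$ and $\alpha=1296\,pL/n$. Then
\[
\|E_2\|_p\le CH^2\sqrt{p\Gamma/N}\,(e^{\alpha H}-1)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the filtration.} Reveal the delays first. Then, for $h=0,\dots,H$, do the following.
\begin{enumerate}
\item[(a)] Reveal each episode $k$ up to and including $x_{k,h-u_k}$. This means nothing if $h-u_k<0$, and the whole episode if $h-u_k\ge T$.
\item[(b)] Reveal the outcomes $(r_i',s_i')$, $i\in I_h$, one at a time.
\end{enumerate}
Just before an outcome is revealed in (b), we know its own episode only up to $x_i$. Everything else we know concerns other episodes or the delays, which are independent of that episode. Hence $\zeta_i$ and $\epsilon_{i,h}$ are conditionally centered. The quantities $\wh\Sigma_h$, $G_h$, $\wt\nu_h$, $y_h$ and $(\phi_i)_{i\in I_h}$ are all known after (a).

\emph{Step 2: the estimated mean features.} Unrolling the recursion gives
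\[
\wt\nu_h-\nu_h=\sum_{j<h}\sum_{i\in I_j}(\wt\nu_j^\top G_j\phi_i)\,(M^\top)^{h-1-j}\zeta_i .
\]
For fixed $h$ this is a sum of martingale differences. By Lemma~\ref{lem:prop}, they have the predictable bounds $2\sqrt L\,|\wt\nu_j^\top G_j\phi_i|$. Put $\Delta_h=\|\wt\nu_h-\nu_h\|_p^2$. Lemma~\ref{lem:moment}, \eqref{eq:weights} and the triangle inequality in $L^{p/2}$ give
\[
\Delta_h\le81p\cdot\frac{8L}n\sum_{j<h}\|\wt\nu_j\|_p^2\le\alpha\sum_{j<h}(\Gamma+\Delta_j).
\]
By induction, $\Gamma+\Delta_h\le\Gamma(1+\alpha)^h$. Thus $\Delta_h\le\Gamma(e^{\alpha H}-1)$ for $h\le H$.

\emph{Step 3: the covariances.} The vector $n^{-1}\wh\Sigma_h\nu_h$ has mean $\nu_h$, and it is a sum of $K$ independent vectors, one for each episode with its delay. Each has norm at most $L\sqrt\Gamma/n$. By \eqref{eq:n}, their second moments sum to at most $L\Gamma/n$. The vector moment bound and $pL\le n$ give
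\[
\|n^{-1}\wh\Sigma_h\nu_h-\nu_h\|_p^2\le CpL\Gamma/n\le C\Gamma(e^{\alpha H}-1).
\]
Together with Step 2, this shows $\|y_h\|_p^2\le C\Gamma(e^{\alpha H}-1)$.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:moment} and \eqref{eq:weights} to $E_2$:
\[
\|E_2\|_p^2\le81p\,(H+1)^2\,\frac2n\sum_{h=0}^H\|y_h\|_p^2\le\frac{Cp\,\Gamma H^4}{N}(e^{\alpha H}-1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Each $\wh\Sigma_h$ is a sum of $K$ independent positive semidefinite matrices of norm at most $L$, and its mean is $nI$. By the matrix Chernoff bound and \eqref{eq:nlarge}, the identity \eqref{eq:decomp} holds in all repetitions, except with probability $m(H+1)de^{-n/(8L)}\le\delta/2$.

Take $p=\ell$ in Lemma~\ref{lem:E2}, which \eqref{eq:nlarge} permits. Then $\alpha H\le2592\,\ell LH^2/N$. Since $\|\bar E_2\|_p\le\|E_2\|_p$, Markov's inequality gives $|\bar E_2|\le e\|E_2\|_p$ with probability at least $1-e^{-\ell}$. Adding Lemma~\ref{lem:E1}, the total failure probability is at most $\delta/2+4e^{-\ell}=\delta$.

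The remainder in Lemma~\ref{lem:E1} equals $CH^2\sqrt{\Gamma\ell/N}\,(\ell LH^2/N)^{1/2}$, so the last term of \eqref{eq:ub1} absorbs it. This proves \eqref{eq:ub1}. Finally, \eqref{eq:ub2} follows from $e^{Cz}-1\le(e^C-1)z$ for $z\in[0,1]$. \qed

\section{Proof of Minimax Lower Bound}\label{app:lower}

\subsection{Preliminaries}

For densities $p,p'$, let $\mathrm{Hel}^2=\int(\sqrt p-\sqrt{p'})^2$. We use four standard facts \citep{Tsy}: $\mathrm{TV}\le\mathrm{Hel}$; $\mathrm{Hel}^2\le\int(p-p')^2/(p+p')$; $\mathrm{Hel}^2$ is subadditive over products; and the two error probabilities of any test sum to at least $1-\mathrm{TV}$.

Set
\[
D=\lceil L/\Gamma\rceil,\qquad q=33/L,\qquad n_0=Nq .
\]
By \eqref{eq:range}, we have $D\le2L/\Gamma$, $Dq\le66/\Gamma\le1/2$ and $3D+1\le d$. Let $\mathbb T=\R/2\pi\mathbb Z$. Let $\varrho(y)=1+\frac12\cos y$, a density with respect to the uniform law on $\mathbb T$.

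The states are $o$ and the pairs $(j,\alpha)\in\{1,\dots,D\}\times\mathbb T$. The features have one coordinate, with basis vector $e_0$, followed by $D$ blocks of three coordinates. Write $[z]_j$ for the vector equal to $z\in\R^3$ in block $j$ and zero elsewhere. For $\theta\in\R^D$, the MDP has actions $0$, $\star$ and $(j,\beta)\in\{1,\dots,D\}\times\mathbb T$, which act as follows.
\[
\begin{array}{lll}
\text{state and action}&\text{feature}&\text{next state}\\\hline
(s,0)\ \text{or}\ (o,\star)&e_0&o\\
((j,\alpha),\star)&[(1,\cos\alpha,\sin\alpha)]_j&(j,\alpha+\theta_j)\\
(s,(j,\beta))&[(1,\frac14\cos\beta,\frac14\sin\beta)]_j&(j,\beta+\theta_j+\eta),\ \ \eta\sim\varrho
\end{array}
\]
The reward is deterministic. It is $0$ at $e_0$ and $(z_1+z_3)/2$ at $[z]_j$. The target policy always plays $\star$, and $\xi_0$ is uniform on the states $(j,0)$. The behavior policy starts at $o$ and draws i.i.d.\ actions. For each $j$, with probability $q$ it plays $(j,\beta)$ with $\beta$ uniform. Otherwise it plays $0$.

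Since $\E e^{\ii\eta}=1/4$, Assumption~\ref{as:complete} holds: $M^\top$ rotates the last two coordinates of block $j$ by $\theta_j$ and fixes all other coordinates. Also $\mathbf 1\in\cQ$. The matrix $\Sigma$ is diagonal, with first entry $1-Dq$ and blocks $q\,\mathrm{diag}(1,\frac1{32},\frac1{32})$. So the largest leverage is $33/q=L$, and $\nu_h^\top\Sigma^{-1}\nu_h=L/D\le\Gamma$ for all $h\ge0$. Every $\theta$ therefore gives an admissible instance. The rewards, the behavior policy and $\Sigma$ do not depend on $\theta$.

To treat both criteria together, let $a_h=\mathbf 1\{h\le H\}$ in the finite-horizon case and $a_h=\gamma^h$ in the discounted case. Then
\begin{equation}\label{eq:value}
v^\pi(\theta)=v_0+\frac1{2D}\sum_{j=1}^Df(\theta_j),\qquad f(\vartheta)=\sum_{h\ge0}a_h\sin(h\vartheta),\qquad v_0=\frac12\sum_{h\ge0}a_h,
\end{equation}
and $|f|\le H$. The data are equivalent to the actions together with one observation $y=\theta_j+\eta\in\mathbb T$ for each action of the form $(j,\beta)$. The number of observations of $\theta_j$ is $N_j\sim\mathrm{Bin}(N,q)$.

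\subsection{Two Priors and the Gap between Values}

For $\omega>0$ and $\varepsilon\in(0,1]$, define on $\R$
\[
g(\vartheta)=\frac{H}{\pi(1+H^2\vartheta^2)},\qquad
\psi(\vartheta)=\frac{H\,e^{\ii\omega\vartheta}}{\pi(1-\ii H\vartheta)^2},\qquad
g_\pm=g\pm\varepsilon\,\mathrm{Im}\,\psi ,
\]
where $\pi$ in the denominators is the number. Let $B(u)=ue^{-u}\mathbf 1\{u>0\}$ and
\[
S(\omega)=\sum_{h\ge0}a_hB\Big(\frac{h-\omega}H\Big).
\]

\begin{lemma}\label{lem:gap}
The functions $g_\pm$ are probability densities, and $\int fg_\pm=\pm\varepsilon S(\omega)$.
\end{lemma}

\begin{proof}
We have $|\psi|=g$, so $g_\pm\ge0$. Since $\int B(u)e^{\ii ut}\,du=(1-\ii t)^{-2}$, Fourier inversion gives
\[
\int\psi(\vartheta)e^{-\ii h\vartheta}\,d\vartheta=2B\Big(\frac{h-\omega}H\Big)\qquad\text{for all real }h.
\]
This vanishes for $h\le0$. Taking $h=0$ shows that $\int g_\pm=1$. For $h\ge0$ it follows that $\int\psi(\vartheta)\sin(h\vartheta)\,d\vartheta=\ii B((h-\omega)/H)$. Finally $\int fg=0$, because $f$ is odd and $g$ is even.
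\end{proof}

\subsection{Closeness of the Likelihoods}

Let $\PP_\pm$ be the law of the data when $\theta_1,\dots,\theta_D$ are i.i.d.\ with density $g_\pm$.

\begin{lemma}\label{lem:close}
If $\omega\le2n_0$, then $\mathrm{Hel}^2(\PP_+,\PP_-)\le2D\varepsilon^2\exp(-\omega^2/(2n_0))$.
\end{lemma}

\begin{proof}
For real $y$ and $\tau$,
\[
|\varrho(y+\ii\tau)|^2=\varrho(y)^2+(\cosh\tau-1)\cos y+\tfrac14\sinh^2\tau .
\]
We have $\varrho(y)^2-\frac14\ge\max\{0,\cos y\}$ and $0\le\cosh\tau-1\le\sinh^2\tau$. So the right side is at most $\varrho(y)^2\cosh^2\tau$, and
\begin{equation}\label{eq:strip}
|\varrho(y+\ii\tau)|\le\varrho(y)\,e^{\tau^2/2}.
\end{equation}

Condition on the actions, whose law does not depend on $\theta$. The observations of different blocks are then independent under $\PP_\pm$. In block $j$ they have density $p_\pm=\int g_\pm P$, where $P(\vartheta)=\prod_{i=1}^{N_j}\varrho(y_i-\vartheta)$. Put $p_0=\int gP=(p_++p_-)/2$.

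The function $P$ is entire and bounded on horizontal strips. The function $\psi$ is holomorphic for $\mathrm{Im}\,\vartheta>-1/H$, and $|\psi(\vartheta+\ii\tau)|\le e^{-\omega\tau}g(\vartheta)$ for real $\vartheta$ and $\tau\ge0$. We may thus move the line of integration up by $\tau$. By \eqref{eq:strip},
\[
\Big|\int\psi P\Big|=\Big|\int\psi(\vartheta+\ii\tau)P(\vartheta+\ii\tau)\,d\vartheta\Big|\le e^{-\omega\tau+N_j\tau^2/2}\,p_0 .
\]
Hence $|p_+-p_-|\le2\varepsilon e^{-\omega\tau+N_j\tau^2/2}p_0$, and block $j$ has squared Hellinger distance at most $2\varepsilon^2e^{-2\omega\tau+N_j\tau^2}$.

Sum over the blocks and average over the actions. For $\tau\le1$ we have $\E e^{N_j\tau^2}\le\exp(n_0(e^{\tau^2}-1))\le e^{2n_0\tau^2}$. The choice $\tau=\omega/(2n_0)$ gives the claim.
\end{proof}

\subsection{Reduction to Testing}

\begin{lemma}\label{lem:test}
Suppose that
\[
\text{\rm(a)}\ \ \omega\le2n_0\ \text{ and }\ 64D\varepsilon^2\le e^{\omega^2/(2n_0)};\qquad
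\text{\rm(b)}\ \ \varepsilon S(\omega)\sqrt D\ge7H .
\]
Then the minimax error is at least $\rho:=\varepsilon S(\omega)/4$, under either criterion.
\end{lemma}

\begin{proof}
By (a) and Lemma~\ref{lem:close}, $\mathrm{TV}(\PP_+,\PP_-)\le32^{-1/2}<1/5$. By \eqref{eq:value} and Lemma~\ref{lem:gap}, under the two priors the value has mean $v_0\pm2\rho$ and variance at most $H^2/(4D)$. By (b) and Chebyshev's inequality, it is at distance less than $\rho$ from its mean, except with probability $4/49<1/10$.

Suppose an estimator has $\PP(|\wh v-v^\pi|>\rho)\le1/6$ for every $\theta$. Then the sign of $\wh v-v_0$ identifies the prior, with error probabilities summing to at most $2(1/6+1/10)<4/5$. This contradicts the bound on total variation.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

Let $z=LH^2/N$, so that $H^2\sqrt{\Gamma/N}=H\sqrt{z\Gamma/L}$.

\paragraph{A two-point bound.} Let $t=\min\{1,\frac H{21}\sqrt{\Gamma/N}\}$, and compare $\theta_j\equiv0$ with $\theta_j\equiv t/H$. Since $\varrho\ge1/2$ and $|\varrho'|\le1/2$, the squared Hellinger distance between the two data laws is at most
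\[
NDq\,\frac{t^2}{4H^2}\le\frac{66}{4\cdot441}<\frac1{25}.
\]
Since $\sin y\ge4y/5$ on $[0,1]$, the two values differ by $\frac12\sum_{h\le H}\sin(ht/H)\ge tH/5$. If $\fR_N<tH/10$, some test would have error probabilities summing to at most $1/3$, which is impossible. Hence
\begin{equation}\label{eq:twopoint}
\fR_N\ge cH\min\{1,\sqrt{z\Gamma/L}\}.
\end{equation}
Let $z_0=528\ln1200$. If $z\le z_0$, then \eqref{eq:twopoint} proves the theorem. If $z>z_0$ and $D<150^2$, then $\Gamma/L\ge1/D$, so \eqref{eq:twopoint} gives $\fR_N\ge cH$, which again suffices.

\paragraph{The main case.} Let $z>z_0$ and $D\ge150^2$. Choose
\[
\omega=\frac H2,\qquad\varepsilon=\min\Big\{1,\ \frac{e^{z/528}}{8\sqrt D}\Big\}.
\]
Since $N\ge LH$, we have $\omega\le2n_0$. Also $\omega^2/(2n_0)=z/264$, so condition (a) of Lemma~\ref{lem:test} holds. There are at least $H/4$ integers in $[3H/4,H]$, and $B\ge\frac14e^{-1/4}$ on $[\frac14,\frac12]$. Therefore $S(\omega)\ge H/21$. As $\varepsilon\sqrt D\ge150$, condition (b) holds too. Using $D\le2L/\Gamma$ and $\sqrt z\le Ce^{z/1056}$, we conclude that
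\[
\fR_N\ge\frac{\varepsilon H}{84}\ge cH\min\big\{1,\ \sqrt{z\Gamma/L}\;e^{z/1056}\big\}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Let $N\ge C_0LH\ln(2dH)$, with $C_0$ a large constant. The lower bound is Theorem~\ref{thm:lower}. The constant estimator $(H+1)/2$ has error at most $H$. The other upper bound follows from \eqref{eq:ub1} and \eqref{eq:sigma}, with $\delta=1/6$ and $m=\lceil N/(LH^2)\rceil$.

Now let $H\ge C\ln^2L$, and let $N_1$ be the smallest multiple of $T$ that is at least $C_0LH\ln(2dH)$. Since $d\le L$, for $C$ large we have
\[
\frac{LH^2}{N_1}\ge\frac{H}{2C_0\ln(2LH)}\ge528\ln L .
\]
The minimum in Theorem~\ref{thm:lower} therefore equals $H$ at $N_1$, and at every smaller $N$. Discarding episodes shows that $\fR_N\ge\fR_{N_1}\ge cH$ for $N\le N_1$. Since $\fR_N\le H$, both bounds hold there as well. \qed

\section{Proof for Infinite-Horizon Discounted MDP}\label{app:disc}

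\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Let $y=\sqrt{N\Lambda/(LH^2)}$. We take the constant in the upper limit on $N$ to be at most $96^{-2}$, so that $y\le\Lambda/96$.

\emph{Lower bound.} Apply Lemma~\ref{lem:test} with $\varepsilon=1$ and $\omega=\sqrt{2n_0\ln(64D)}$. Condition (a) holds, because $N\ge CL\ln^3L$ implies $\ln(64D)\le2n_0$. Since $\ln(64D)\le2\Lambda$, we have $\omega\le12Hy$.

There are at least $H/2$ integers $h$ with $1\le(h-\omega)/H\le2$. For each of them, $B((h-\omega)/H)\ge2e^{-2}$ and $\gamma^h\ge e^{-2h/H}\ge e^{-4-2\omega/H}$. Thus $S(\omega)\ge He^{-6-24y}$. Condition (b) follows from
\[
e^{-6-24y}\sqrt D\ge e^{-6+\Lambda/4}\ge e^2>7.
\]
Hence $\fR_N^\gamma\ge\frac14He^{-6-24y}$.

\emph{Upper bound.} Let $c_1\le1/8$ be a small constant. If $c_1y\le1$, the trivial bound $\fR_N^\gamma\le H$ suffices. Otherwise let $J=\lfloor c_1Hy\rfloor$, which is at least $T$. Truncating the value after step $J$ changes it by at most $H\gamma^{J+1}\le He^{-c_1y}$.

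Estimate the truncated value by Algorithm~1 with horizon $J$, with $m=\lceil N/(LJ^2)\rceil$, and with $\gamma\phi^\pi$ in place of $\phi^\pi$. Let $Q_h$ and $V_h$ now denote the discounted value functions truncated after step $J$. In \eqref{eq:identity} and Appendix~\ref{app:upper}, replace $M$, $\nu_h$, $\zeta_i$ and $V_{h+1}$ by $\gamma M$, $\gamma^h\nu_h$, $\gamma\zeta_i$ and $\gamma V_{h+1}$. The identities and the centering of the noise are preserved. So are Lemma~\ref{lem:prop}, the bound $|\nu_h|^2\le\Gamma$ and the range of $r'+V_{h+1}$, since $\gamma\le1$. Hence Theorem~\ref{thm:upper} and \eqref{eq:sigma} apply, with $J$ in place of $H$.

The sample size condition $N\ge CLJ\ln(2dJ)$ follows from $J\le\sqrt{(N/L)\ln L}$, $d\le L$ and $N/L\ge C\ln^3L$. We have $LJ^2/N\le c_1^2\Lambda$, $J\le H\Lambda$ and $\Gamma/L=e^{-\Lambda}$. So with probability at least $5/6$, the estimation error is at most
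\[
CJ\sqrt{\frac{LJ^2}N}\sqrt{\frac\Gamma L}\;e^{CLJ^2/N}\le CH\Lambda^{3/2}e^{-\Lambda/2+Cc_1^2\Lambda}.
\]
Choose $c_1$ so that $Cc_1^2\le1/4$. The right side is then at most $CHe^{-\Lambda/8}\le CHe^{-c_1y}$. Adding the truncation error completes the proof.
\end{proof}

\end{document}
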